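# Localized Greedy Bandit: How Sparse Contextual Bandits Depend on the Number of Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sparse linear contextual bandits with dimension $d$, sparsity $s$, horizon $T$ and $K$ independent arms. The guarantees of sparsity-agnostic Lasso bandits contain a factor exponential in $K$, which has been conjectured to be improvable. We settle this question. Assume that the expected reward of an arm has a bounded density. If $s$ is known, the compatibility condition alone yields regret polynomial in $K$ and additive in $\log d$ and $\log T$. Under relaxed symmetry, and for large $K$, $d$ and $T$, the minimax regret is $K^2s^2\log d+Ks\log T$, up to a factor $\log^2(Ks\log d)$ in the first term. When $d$ and $T$ are large polynomials in $Ks$, its exact order is $(Ks/\log(Ks))^2\log d$. If $s$ is unknown, the optimal dependence on $K$ is $e^{\Theta(K)}$. In that case a greedy algorithm has regret $\mathcal O(K2^Ks\log(dT))$ under relaxed symmetry, with no compatibility, eigenvalue or minimum signal condition.

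## 1 Introduction

In a sparse linear contextual bandit, a learner repeatedly selects one of $K$ feature vectors in $\mathbb R^d$ and observes its noisy inner product with an unknown $s$-sparse vector $\theta$. Ariu, Abe and Proutière (2022) gave a greedy algorithm, Thresholded Lasso bandit, which does not know $s$ and whose regret bound is additive in $\log d$ and $\log T$.

Their analysis follows Oh, Iyengar and Zeevi (2021) in using a *balanced covariance* constant. For general i.i.d. arms this constant is exponential in $K$, so the guarantee says nothing about a recommender that scores a few hundred sampled items. Both papers conjecture that the dependence on $K$ can be improved (see Appendix B of Ariu et al.). Ariu et al. also ask whether symmetry of the contexts can be dropped without forced exploration.

We answer both questions for arms that are i.i.d. given a latent variable, such as the current user. Our results are summarized below and in Table 1.

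**(i) Minimax Regret for Known Sparsity.** A pilot sample followed by greedy play has regret polynomial in $K$, without symmetry, balanced covariance or a minimum signal (Theorem 5.1). A lower bound identifies the joint dependence on $K$, $s$, $d$ and $T$ (Theorem 5.2). Under a minimum signal condition, a polynomial-time algorithm also has regret polynomial in $K$ (Theorem B.1).

**(ii) An Exponential Price for Unknown Sparsity.** Every sparsity-agnostic algorithm pays a factor $e^{\Omega(K)}$, even on instances that satisfy all the assumptions of Ariu et al. (Theorem 5.4). Hence no sharper analysis of Thresholded Lasso bandit can give a polynomial dependence on $K$.

**(iii) Either Design Assumption Suffices.** For fixed $K$, a greedy sparsity-agnostic algorithm has logarithmic regret under relaxed symmetry alone, and also under compatibility alone (Theorem 5.3).

Our margin condition is stronger than the usual pairwise one. Some strengthening is necessary: under the pairwise condition, regret exponential in $K$ is unavoidable even for $d=2$ (Proposition A.1).

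**Table 1.** Regret with i.i.d. arms. All rows but the first use a margin condition.

| Paper | Regret | Factor in $K$ | Knows $s$ | Design assumptions |
|---|---|---|---|---|
| Oh et al. (2021) | $s\sqrt{T\log(dT)}$ | exponential | no | compatibility, symmetry |
| Ariu et al. (2022) | $s^2\log d+s\log T$ | exponential | no | as above, minimum signal, sparse eigenvalue |
| Lee et al. (2025) | $s^2\log(dT)\log T$ | can be exponential | yes | compatibility on the optimal arm |
| Theorem 5.1(i) | $K^2s^2\log(dK)+Ks\log T$ | shown | yes | compatibility, symmetry |
| Theorem 5.1(ii) | $K^2s^4\log(dK)+Ks^2\log T$ | shown | yes | compatibility |
| Theorem 5.3 | $K2^Ks\log(dT)$ | shown | no | symmetry |

## 2 Related Work

Logarithmic regret for high-dimensional bandits goes back to Bastani and Bayati (2020). Much later work concerns the conditions under which greedy play collects diverse data. Ichikawa et al. (2024) give such conditions beyond relaxed symmetry. Li, Yang and Narisetty (2021) and Chakraborty, Roy and Tewari (2023) require anti-concentration in every direction, whereas we require it only along $\theta$.

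Lee, Hwang and Oh (2025) assume compatibility for the Gram matrix of the optimal arm. For i.i.d. arms that constant can be exponentially small in $K$, as in the instances of Lemma 5.8 with $u=1/16$ and $s\ge3$. Liu and Song (2025) find the rate $s(\log d+\log T)$, up to $\log s$, in a model with arm-specific parameters.

Several of our tools have precedents.

- Uniform margin conditions give fast rates in bipartite ranking (Clémençon and Robbiano, 2011). The case $K=2$ of Lemma 5.5 is in that spirit.
- Lemma 5.7 is the standard analysis of exponential weights, used with sparsity priors by Dalalyan and Tsybakov (2008) and Gerchinovitz (2013). Foster and Rakhlin (2020) charge bandit regret to online regression error.
- Our lower bound uses informative but poor arms, as Hao, Lattimore and Wang (2020) do. It also uses the difficulty of estimating the sum of a sparse vector (Collier, Comminges and Tsybakov, 2017).
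- The van Trees approach to $\log T$ lower bounds is that of Goldenshluger and Zeevi (2013).
- Zhu and Nowak (2022) show that adaptation to an unknown dimension has a price for general action sets.

## 3 Model and Assumptions

### 3.1 Model and Notation

Let $d,K,T\ge2$. In round $t$, a probability measure $\mu_t$ on $[-1,1]^d$ is drawn from a fixed unknown law, independently of the past. It is not observed. Given $\mu_t$, the arms $\mathcal A_t=(A_{t,1},\dots,A_{t,K})$ are i.i.d. with law $\mu_t$. A deterministic $\mu_t$ gives i.i.d. arms.

The learner sees $\mathcal A_t$, selects $A_t\in\mathcal A_t$ and receives $r_t=\langle A_t,\theta\rangle+\varepsilon_t$. Given the past, $\mathcal A_t$ and $A_t$, the noise is centered and sub-Gaussian with variance proxy $1$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\max_k\langle A_{t,k}-A_t,\theta\rangle .$$

**Notation.** We write $X$ for a generic arm, $\mu$ for its conditional law, and $\Sigma=\mathbb E[XX^\top]$. The smallest nonzero $|\theta_j|$ is $\theta_{\min}$. The letter $c$ denotes positive absolute constants.

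### 3.2 Assumptions

**Assumption 3.1 (Sparsity).** $\|\theta\|_0\le s\le d$ and $\|\theta\|_1\le1$.

**Assumption 3.2 (Uniform margin).** For some $C_{\rm m}\ge1$, the law of $\langle X,\theta\rangle$ given $\mu$ almost surely has a density bounded by $C_{\rm m}$.

**Assumption 3.3 (Compatibility).** For some $\phi\in(0,1]$, all $3s$-sparse $v$ satisfy $v^\top\Sigma v\ge\phi^2\|v\|_1^2/s$.

**Assumption 3.4 (Relaxed symmetry).** For some $\nu\ge1$ and all measurable $E$, $\mathbb P(-\mathcal A_t\in E)\le\nu\,\mathbb P(\mathcal A_t\in E)$.

Assumption 3.2 allows all features but one to be discrete. It implies the *pairwise margin* condition $\mathbb P(0<|\langle A_{t,1}-A_{t,2},\theta\rangle|\le\kappa)\le2C_{\rm m}\kappa$. Assumption 3.3 holds with $\phi^2=\alpha/3$ if $\Sigma\succeq\alpha I$. Under Assumption 3.4 we write
$$m_\nu=\big(1+\nu^{1/(K-1)}\big)^{-1}.$$

Let $\mathcal P(K,s,d)$ be the class of instances with i.i.d. arms that satisfy Assumptions 3.1 and 3.2 with $C_{\rm m}=4$, Assumption 3.4 with $\nu=1$, and $\Sigma\succeq I/24$.

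## 4 Algorithm

Let $\mathcal G_N=\{w\in(dN)^{-1}\mathbb Z^d:\|w\|_1\le1\}$, and let $\mathcal G_N^s$ be the set of its $s$-sparse points.

**Algorithm 1: Localized Greedy Bandit**

1. **Input:** $T$ and, optionally, $(s,n,\rho)$.
2. **If $s$ is given,** pull the first arm in rounds $1,\dots,n$. Let $\tilde\theta$ be the least squares estimate over $\mathcal G_n^s$. Set $\Theta=\mathcal G_T^s$ and $\pi(w)=(dT)^{-6s\|w-\tilde\theta\|_1/\rho}$.
3. **Otherwise,** set $n=0$, $\Theta=\mathcal G_T$ and $\pi(w)=(dT)^{-5\|w\|_0}$.
4. **For** $t=n+1,\dots,T$:
   - Form the distribution $p_t(w)\propto\pi(w)\exp\big(-\frac14\sum_{n<i<t}(r_i-\langle A_i,w\rangle)^2\big)$ on $\Theta$.
   - Set $\hat\theta_t=\sum_wp_t(w)\,w$.
   - Pull $A_t\in\arg\max_{A\in\mathcal A_t}\langle A,\hat\theta_t\rangle$, breaking ties uniformly.

The pilot locates $\theta$ to an accuracy of about $1/K$, and the weights $\pi$ keep all later estimates at that accuracy. Errors then matter only on arms that greedy play often selects. The Gram matrix of the selected arms may remain nearly singular.

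Algorithm 1 is not computationally efficient. Appendix B gives an efficient variant.

## 5 Performance Guarantees

### 5.1 With Knowledge of the Sparsity

**Theorem 5.1.** *Suppose Assumptions 3.1–3.3 hold. Let $m$ be $\phi^2/(2s)$, or $T^{-1/K}$, or, if Assumption 3.4 holds, $m_\nu$. For $1\le\lambda\le1+\frac12\log(Ks)$, run Algorithm 1 with*
$$\rho=\frac{\lambda m}{10C_{\rm m}K},\qquad N_0=\frac{66s^2}{\phi^2\rho^2},\qquad n=\lceil2N_0\log(dN_0)\rceil .$$
*Then*
$$R(T)\le c\Big(N_0\log(dN_0)+\frac{e^\lambda C_{\rm m}Ks}{m}\log(dT)\Big).$$
*In particular, treating $C_{\rm m},\phi,\nu$ as constants, suitable choices of $m$ and $\lambda$ give the following.*

*(i) If Assumption 3.4 holds, or if $K\ge\log T$, then*
$$R(T)=\mathcal O\Big(\min\Big\{K^2s^2\log(dK)+Ks\log T,\ \frac{K^2s^2\log(dKT)}{\log^2(Ks)}\Big\}\Big).$$

*(ii) In all cases, $R(T)=\mathcal O\big(K^2s^4\log(dK)+Ks^2\log T\big)$.*

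**Theorem 5.2.** *Let $s\ge2$ and $\Lambda=\log(Ks\log d)$. Suppose $K\ge224\Lambda$, $d\ge e^{130\Lambda}$ and $T\ge e^{7\Lambda}$. For every policy, even one that knows $s$ and the arm distribution, some instance in $\mathcal P(K,s,d)$ has*
$$R(T)\ge c\Big(\frac{K^2s^2}{\Lambda^2}\log d+Ks\log T\Big).$$

In this range the two theorems match up to a factor $\Lambda^2$ in the first term. They match up to constants in two regimes:

- If $T\le d^{\mathcal O(1)}$ and $\log d\le(Ks)^{\mathcal O(1)}$, the minimax regret is $\Theta\big((Ks/\log(Ks))^2\log d\big)$.
- If $\log T\ge Ks\log d$, it is $\Theta(Ks\log T)$.

### 5.2 Without Knowledge of the Sparsity

**Theorem 5.3.** *Suppose Assumptions 3.1 and 3.2 hold, and run Algorithm 1 with input $T$ only. Then*
$$R(T)\le c\,C_{\rm m}K\,m^{-(K-1)}s\log(dT),$$
*where $m=m_\nu$ if Assumption 3.4 holds, and $m=\phi^2/(2s)$ if Assumption 3.3 holds.*

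Since $m_\nu^{-(K-1)}\le2^{K-1}\nu$, symmetry alone gives regret $\mathcal O(\nu C_{\rm m}K2^Ks\log(dT))$. The second case gives logarithmic regret without symmetry or forced exploration. The next theorem shows that an exponential factor is necessary.

**Theorem 5.4.** *Let $K$ exceed an absolute constant. Let $d=\lceil e^{2K}\rceil$, $T=\lfloor e^{K/32}/8\rfloor$ and $2\le s\le e^{K/100}$. Every policy has regret at least $s^2$ on some instance in $\mathcal P(K,1,d)$, or at least $e^{K/40}/s^2$ on some instance in $\mathcal P(K,s,d)$.*

*Consequently, fix $p\ge0$ and suppose that a policy which is not given $s$ satisfies $R(T)\le\Gamma(K)(s\log(dT))^p$ on $\mathcal P(K,s,d)$ for all $s,d,T$. Then $\Gamma(K)\ge e^{c_pK}$ for all large $K$, where $c_p>0$ depends only on $p$.*

These instances have i.i.d. arms and $\theta_{\min}\ge1/(4\|\theta\|_0)$. They therefore satisfy all the assumptions of Ariu et al.

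### 5.3 Sketch of the Proof of Theorems

The theorems rest on four lemmas. Full proofs of the theorems are in Appendix C, and those of the lemmas are in Appendix D.

**(1) Regret of a Greedy Round.** Fix $\hat\theta$. Let $A$ be its greedy arm, $A^*$ the optimal arm, and $\Delta(\hat\theta)=\mathbb E\langle A^*-A,\theta\rangle$. Give each arm an independent uniform label $\zeta\in[0,1]$ to break ties. Define the true and estimated quantiles of $X$ by
$$U=\mu\{x:\langle x-X,\theta\rangle\le0\},\qquad V=\mu\{x:\langle x-X,\hat\theta\rangle<0\}+\zeta\,\mu\{x:\langle x-X,\hat\theta\rangle=0\}.$$
Given $\mu$, both are uniform on $[0,1]$. The arms $A^*$ and $A$ maximize $U$ and $V$ respectively. Hence, for any bounded $\psi$, which may depend on $\mu$,
$$\mathbb E\psi(A^*)=K\,\mathbb E[\psi(X)U^{K-1}],\qquad\mathbb E\psi(A)=K\,\mathbb E[\psi(X)V^{K-1}].\tag{1}$$

**Lemma 5.5.** *Under Assumption 3.2, $|U-V|\le2C_{\rm m}\|\hat\theta-\theta\|_1$ and*
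$$\Delta(\hat\theta)\le2C_{\rm m}K^2\,\mathbb E\big[\langle X,\hat\theta-\theta\rangle^2\max(U,V)^{K-2}\big].$$

**(2) Information in a Greedy Round.** The regret weighs an error by $\max(U,V)^{K-2}$, while the data weigh it by $V^{K-1}$. To compare the two, define
$$m(v)=\Big(\frac{\mathbb E[\langle X,v\rangle^2V^{K-1}]}{v^\top\Sigma v}\Big)^{1/(K-1)},$$
with $m(v)=1$ if $v^\top\Sigma v=0$. By (1),
$$\mathbb E\langle A,v\rangle^2=K\,m(v)^{K-1}v^\top\Sigma v.\tag{2}$$

**Lemma 5.6.** *For $v\ne0$, $m(v)\ge v^\top\Sigma v/(2\|v\|_1^2)$. Under Assumption 3.4, $m(v)\ge m_\nu$. For all $m>0$ and $\eta\ge0$,*
$$K\,\mathbb E[\langle X,v\rangle^2(V+\eta)^{K-2}]\le e^{K\eta/m}\Big(\frac{\mathbb E\langle A,v\rangle^2}{m}+Km^{K-2}\|v\|_1^2\,\mathbf 1\{m(v)<m\}\Big).$$

The factor $e^{K\eta/m}$ is the source of the exponential dependence on $K$. It is bounded once the quantiles are known to accuracy $m/K$.

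**(3) Cumulative Prediction Error.** The total error on the selected arms is small for any design.

**Lemma 5.7.** *Let $\Theta$ be a finite subset of the unit $\ell_1$ ball, with positive weights $\pi$. Suppose it contains a point $\theta^\circ$ with $\|\theta^\circ-\theta\|_1\le1/N$. Form $p_t$ as in Algorithm 1 for at most $N$ rounds, under any arm selection rule. Then*
$$\sum_t\mathbb E\sum_wp_t(w)\langle A_t,w-\theta\rangle^2\le11\Big(\log\frac{\pi(\Theta)}{\pi(\theta^\circ)}+1\Big),$$
*and $\mathbb E\,p_t(B)\le\sqrt{2\pi(B)/\pi(\theta^\circ)}$ for every $t$ and $B\subset\Theta$.*

**(4) Hard Instances.** For the lower bounds, we hide a rare type of good arm at distance $u$ below the top of the reward distribution. Greedy play sees such arms with probability $e^{-\Omega(Ku)}$. The learner must either pay to exclude them or risk missing them.

**Lemma 5.8.** *Let $s\ge2$ and $0<u\le1/8$. Let $D$ be an integer, $n=\lfloor(s-1)^2\log D/(16u^2)\rfloor$ and $M=\lceil8n/u\rceil$. Suppose*
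$$D\ge(5KTs)^8,\qquad d\ge1+MD,\qquad 576\,n/u^2\le T\le e^{Ku/4}/8 .$$
*There are a null instance in $\mathcal P(K,1,d)$ and alternatives in $\mathcal P(K,s,d)$, all with the same arm distribution, such that every policy has $R(T)>n/40$ on the null or $R(T)\ge Tu^3/(100n)$ on some alternative.*

## 6 Conclusion

For independent arms, the dependence of the regret on $K$ is polynomial when the sparsity is known and exponential when it is not. For fixed $K$, compatibility and relaxed symmetry are each sufficient for logarithmic regret.

Three questions remain open. Theorem 5.2 leaves a factor $\Lambda^2$ at intermediate horizons and does not cover small $K$ or $d$. The factor $s^4$ in Theorem 5.1(ii) may not be optimal. Finally, we do not know whether a polynomial-time algorithm can have regret polynomial in $K$, $s$ and $\log(dT)$ without a minimum signal.

# Appendix

## A Discussion on the Margin Condition

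**Proposition A.1.** *For all large $K$ there are a horizon $T=e^{\mathcal O(K)}$ and two instances with $d=2$ such that every policy has $R(T)\ge c(4/3)^K$ on one of them. Both instances have symmetric i.i.d. arms, $\Sigma\succeq I/24$ and $\theta_{\min}\ge1/4$. Both satisfy the pairwise margin condition with an absolute constant.*

*Proof.* Let $p=(3/4)^K$ and $\kappa=p^2$. With probability $p$, an arm is a *cluster* arm: $y$ is uniform on $[1-\kappa,1]$ and $z$ is a uniform sign. Otherwise $y$ is uniform on $[0,1/2]$, and $z$ is a uniform sign if $y\le1/8$ and zero if not. With an independent uniform sign $\xi$ and standard Gaussian noise, set
$$X=\tfrac\xi2(y+z,\ y-z),\qquad\theta^\pm=(\tfrac12\pm\kappa,\ \tfrac12\mp\kappa).$$
Then $\langle X,\theta^\pm\rangle=\xi(y/2\pm\kappa z)$. Its density $h$ satisfies $\int h^2\le c(1+p^2/\kappa)=2c$. The difference of two independent copies has density at most $\int h^2$, which gives the pairwise margin. Also $\mathbb Ey^2\ge1/12$, $\mathbb Ez^2\ge1/4$ and $\mathbb Eyz=0$, so $\Sigma\succeq I/24$.

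Only pulls with $z\ne0$ are informative, and each contributes $2\kappa^2$ to the Kullback–Leibler divergence. The expected number of cluster pulls is at most $KpT$. Any other informative pull costs at least $1/20$, unless the round has no arm with $\xi=1$ and $y\ge1/4$. That exception has probability at most $p$. The divergence is therefore at most $2\kappa^2\big((K+1)pT+20R_+(T)\big)$.

Take $T=\lfloor1/(8(K+1)p\kappa^2)\rfloor$. If $R_+(T)\ge1/(160\kappa^2)$, we are done. Otherwise Pinsker's inequality bounds the total variation distance by $1/2$.

With probability at least $cK^2p^2$, a round has exactly two cluster arms, both with $\xi=1$ and with opposite $z$. The two instances then have different optimal arms, each with gap at least $\kappa$. Hence $R_+(T)+R_-(T)\ge cTK^2p^2\kappa\ge c/p$. ∎

## B Additional Theorems

Let $S$ be the support of $\theta$. In this appendix we replace Assumption 3.3 by the compatibility condition of Ariu et al.: for some $\phi\le1$,
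$$v^\top\Sigma v\ge\phi^2\|v_S\|_1^2/s\quad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1.\tag{3}$$

**Theorem B.1.** *Suppose Assumptions 3.1 and 3.2 and condition (3) hold, and $\theta_{\min}\ge b$. Let $m=\phi^2/(2s)$, or $m=m_\nu$ under Assumption 3.4. A polynomial-time algorithm that knows these parameters has*
$$R(T)\le\frac{c\,s^2}{\phi^4}\Big(\frac1{b^2}+\frac{C_{\rm m}^2K^2}{m^2}\Big)\log(dT).$$

*Proof.* Let $\rho=\min\{b/3,m/(C_{\rm m}K)\}$ and $n=\lceil2048s^2\log(2d^2T)/(\phi^4\rho^2)\rceil$. Pull the first arm $n$ times, and let $\hat\Sigma$ be the empirical Gram matrix. Let $\tilde\theta$ minimize $\frac1n\sum_t(r_t-\langle A_t,w\rangle)^2+\lambda_n\|w\|_1$, where $\lambda_n=4\sqrt{2\log(2dT)/n}$.

By Hoeffding's inequality and the sub-Gaussian martingale bound, with probability at least $1-2/T$,
$$\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|\le\frac{\phi^2}{32s},\qquad\frac4n\Big\|\sum_{t\le n}\varepsilon_tA_t\Big\|_\infty\le\lambda_n .$$
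The first inequality implies (3) for $\hat\Sigma$ with constant $\phi^2/2$. The second then implies $\|\tilde\theta-\theta\|_1\le8\lambda_ns/\phi^2\le\rho$. These two implications are Corollary 6.8 and Theorem 6.1 of Bühlmann and van de Geer (2011). The complementary event contributes at most $4$ to the regret, so we condition on a pilot for which both inequalities hold.

Thresholding now gives $\hat S:=\{j:|\tilde\theta_j|>\rho\}=S$. The convex set
$$\mathcal C=\{w:\operatorname{supp}w\subset\hat S,\ \|w\|_1\le1,\ \|w-\tilde\theta\|_1\le\rho\}$$
contains $\theta$. Let $a_t$ be the restriction of $A_t$ to $\hat S$, and let $G_t=I+\sum_{n<i\le t}a_ia_i^\top$. Start from any point of $\mathcal C$ and play greedily. Let $\hat\theta_{t+1}$ be the projection onto $\mathcal C$, in the norm $\|\cdot\|_{G_t}$, of $\hat\theta_t+G_t^{-1}a_t(r_t-\langle a_t,\hat\theta_t\rangle)$. With $e_t=\langle a_t,\hat\theta_t-\theta\rangle$,
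$$\|\hat\theta_{t+1}-\theta\|_{G_t}^2\le\|\hat\theta_t-\theta\|_{G_{t-1}}^2-e_t^2+2e_t\varepsilon_t+(\varepsilon_t-e_t)^2\|a_t\|^2_{G_t^{-1}} .$$
Since $\sum_t\|a_t\|^2_{G_t^{-1}}\le\log\det G_T\le s\log(1+T)$, summation gives $\sum_t\mathbb Ee_t^2\le4+5s\log(1+T)$.

The vector $v=\hat\theta_t-\theta$ is supported on $S$ and has $\|v\|_1\le2\rho$. Thus $m(v)\ge m$ and $|U-V|\le4m/K$. By Lemmas 5.5 and 5.6, the regret of round $t$ is at most $2e^4C_{\rm m}K\,\mathbb Ee_t^2/m$. Adding the pilot cost $2n$ proves the claim. ∎

## C Proof of Theorems

We use two facts about the grids. Rounding $\theta$ towards zero gives $\theta^\circ\in\mathcal G_N^s$ with $\|\theta^\circ-\theta\|_1\le1/N$. For $N\ge2$, at most $(2d^2N)^k\le(dN)^{2k}$ points of $\mathcal G_N$ have exactly $k$ nonzero entries, so $|\mathcal G_N^s|\le\frac{16}{15}(dN)^{2s}$.

Write $I_t=\sum_wp_t(w)\,\mathbb E[\langle A_t,w-\theta\rangle^2\mid\text{past}]$. By Jensen's inequality,
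$$\langle X,\hat\theta_t-\theta\rangle^2\le\sum_wp_t(w)\langle X,w-\theta\rangle^2.\tag{4}$$

### C.1 Proof of Theorem 5.1

Since $\lambda^2\le Ks$, we have $n\ge N_0\ge6600Ks\ge e^{2\lambda}$. Also $n\ge N_0\log(dn)$. Each round costs at most $2$, so we may assume $n<T$. Then $\rho^2\ge1/N_0\ge1/T$, and hence $\rho\ge1/T$.

**The pilot.** Use the process $L$ of Appendix D.3 on the first $n$ rounds, with $\theta^\circ\in\mathcal G_n^s$. Let $w\in\mathcal G_n^s$ and $v=w-\theta$. The first arm is independent of the past, so (7) gives $\mathbb EL_{n+1}(w)\le\exp(-nv^\top\Sigma v/11)$. If $\tilde\theta=w$, then $L_{n+1}(w)\ge L_{n+1}(\theta^\circ)$. By Cauchy–Schwarz and (8),
$$\mathbb P(\tilde\theta=w)\le\mathbb E\sqrt{L_{n+1}(w)/L_{n+1}(\theta^\circ)}\le\sqrt2\exp\big(-n\phi^2\|v\|_1^2/(22s)\big).$$
Let $J=\max\{1,\lceil\|\tilde\theta-\theta\|_1/\rho\rceil\}$. For integers $j\ge1$, a union bound gives
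$$\mathbb P(J>j)\le2(dn)^{2s-3sj^2}\le2(dn)^{-j^2}.\tag{5}$$

**The greedy rounds.** Condition on the pilot, and now take $\theta^\circ\in\mathcal G_T^s$. Since $\|\theta^\circ-\tilde\theta\|_1\le2J\rho$, we have $\pi(\theta^\circ)\ge(dT)^{-12sJ}$. Also $\pi(\Theta)\le2(dT)^{2s}$. The set $B=\{w\in\Theta:\|w-\tilde\theta\|_1>3J\rho\}$ has $\pi(B)\le2(dT)^{2s-18sJ}$. Lemma 5.7 yields
$$\sum_t\mathbb EI_t\le cJs\log(dT),\qquad\mathbb E\,p_t(B)\le T^{-2}.$$
Rounds with $p_t(B)>1/T$ therefore cost at most $2$ in total. In any other round,
$$\sum_wp_t(w)\|w-\theta\|_1^2\le16J^2\rho^2+4/T\le20J^2\rho^2 .$$
Hence $\|\hat\theta_t-\theta\|_1\le5J\rho$, and Lemma 5.5 gives $\max(U,V)\le V+\eta$ with $\eta=\lambda Jm/K$.

Combine Lemma 5.5, (4) and Lemma 5.6. If $m$ is $\phi^2/(2s)$ or $m_\nu$, the indicator in Lemma 5.6 vanishes for every $v=w-\theta$ with $w\in\Theta$. If $m=T^{-1/K}$, its term contributes at most
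$$2C_{\rm m}K^2e^{\lambda J}m^{K-2}\cdot20J^2\rho^2\le e^{\lambda J}J^2\lambda^2/T.$$
In all cases,
$$\Delta(\hat\theta_t)\le e^{\lambda J}\big(2C_{\rm m}KI_t/m+J^2\lambda^2/T\big).$$
Summing over $t$ and using $\lambda^2\le Ks$ gives
$$R(T)\le2n+2+c\,\mathbb E[J^2e^{\lambda J}]\,C_{\rm m}Ks\log(dT)/m .$$
By (5) and $e^\lambda\le\sqrt n$,
$$\mathbb E[J^2e^{\lambda J}]\le e^\lambda\Big(1+2\sum_{j\ge1}(j+1)^2(dn)^{-j^2/2}\Big)\le ce^\lambda .$$
This proves the general bound.

In case (i), $m$ can be chosen bounded below by a constant. Take $\lambda=1$ for the first bound. For the second, take $\lambda=1+\frac12\log(Ks)$ and use $(Ks)^{3/2}\le c(Ks/\log(Ks))^2$. For (ii), take $m=\phi^2/(2s)$ and $\lambda=1$. ∎

### C.2 Proof of Theorem 5.2

It suffices to prove each term separately.

**The first term.** Apply Lemma 5.8 with $u=28\Lambda/K\le1/8$, $D=\lfloor\sqrt d\rfloor$ and horizon $T_0=\lceil576n^2/u^3\rceil$. We have $n\le e^{2\Lambda}$, $M\le e^{3\Lambda}$ and
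$$T_0\le577e^{4\Lambda}K^3/28^3\le e^{7\Lambda}/8=e^{Ku/4}/8 .$$
Moreover $(5KT_0s)^8\le e^{64\Lambda}\le D$ and $1+MD\le d$, so the lemma applies. Since $T\ge T_0$, some instance has $R(T)\ge n/40\ge c(Ks/\Lambda)^2\log d$.

**The second term.** Let $X=(x_0,z)$, with $x_0$ uniform on $[-1,1]$ and $z$ an independent vector of i.i.d. uniform signs. The noise is standard Gaussian. Let $\theta=(1/2,v,0)$ with $v\in[-\beta,\beta]^{s-1}$ and $\beta=1/(4Ks)$. These instances lie in $\mathcal P(K,s,d)$. Let $\Phi(v)$ be the expected optimal reward. We first show that $\Phi$ is strongly convex.

Let $Y_1,\dots,Y_K$ be i.i.d. uniform on $[-\frac12,\frac12]$, with density $h$ and distribution function $H$. The function $G(a)=\mathbb E\max_k(Y_k+a_k)$ has
$$\partial_kG=\int h(y-a_k)\prod_{i\ne k}H(y-a_i)\,dy,$$
and these derivatives sum to one. Its Hessian is therefore the quadratic form $x\mapsto\sum_{k<l}g_{kl}(x_k-x_l)^2$, where
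$$g_{kl}=\int h(y-a_k)h(y-a_l)\prod_{i\ne k,l}H(y-a_i)\,dy.$$
If $\|a\|_\infty\le1/(4K)$, restricting the integral to $|y|\le\frac12-\frac1{4K}$ gives
$$g_{kl}\ge\frac{(1-1/(2K))^{K-1}}{K-1}\ge\frac1{2(K-1)}.$$
Substituting $a_k=\langle z_k,v\rangle$ and averaging over the signs gives $\nabla^2\Phi\succeq\frac K2I$.

For any selection rule, the one-round regrets under $v$ and $v'$ thus sum to at least
$$\Phi(v)+\Phi(v')-2\Phi\big(\tfrac{v+v'}2\big)\ge\tfrac K8\|v-v'\|_2^2 .$$
Put a prior on $v$, and let $v,v'$ be independent draws from the posterior before round $t$. It follows that the Bayes regret of round $t$ is at least $\frac K8\mathbb E\|v-\mathbb E[v\mid\text{past}]\|_2^2$.

Give the coordinates independent priors with density $\beta^{-1}\cos^2(\pi x/(2\beta))$, whose Fisher information is $\pi^2/\beta^2$. The past carries Fisher information $t-1$ about each $v_j$, because $z_j^2=1$ for every arm. The van Trees inequality (Gill and Levit, 1995) bounds the mean squared error of any estimate of $v_j$ below by the reciprocal of the sum of these two quantities. So the Bayes regret is at least
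$$\frac{K(s-1)}8\log\Big(1+\frac T{16\pi^2K^2s^2}\Big)\ge cKs\log T,$$
where we used $16\pi^2K^2s^2\le(Ks)^3\le T^{3/7}$. ∎

### C.3 Proof of Theorem 5.3

Here $\pi(\Theta)\le2$ and $\pi(\theta^\circ)\ge(dT)^{-5s}$, so Lemma 5.7 gives $\sum_t\mathbb EI_t\le cs\log(dT)$. The set $B=\{w\in\Theta:\|w\|_0>2s\}$ has $\pi(B)\le2(dT)^{-6s-3}$, so $\mathbb E\,p_t(B)\le T^{-2}$.

For $w\notin B$, Lemma 5.6 gives $m(w-\theta)\ge m$ under either assumption. Bound $\max(U,V)$ by $1$ in Lemma 5.5, and use (4) and (2):
$$\Delta(\hat\theta_t)\le2C_{\rm m}Km^{-(K-1)}I_t+8C_{\rm m}K^2p_t(B).$$
Sum over $t$. The second term is absorbed because $K\le2^{K-1}\le m^{-(K-1)}$. ∎

### C.4 Proof of Theorem 5.4

Apply Lemma 5.8 with $u=1/8$ and $D=\lceil e^K\rceil$. Then $4(s-1)^2K\le n\le5s^2K$. For large $K$, the three conditions hold uniformly over $s\le e^{K/100}$, because $8(\frac1{32}+\frac1{100})<1$ and $\frac1{50}<\frac1{32}$. Also $n/40\ge s^2$ and $Tu^3/(100n)\ge e^{K/40}/s^2$ for large $K$. This proves the first statement.

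For the second, take $s=\lfloor e^{K/(50(p+2))}\rfloor$ and note that $\log(dT)\le3K$. The first statement gives
$$(3K)^p\,\Gamma(K)\ge\min\{s^2,e^{K/40}s^{-p-2}\}\ge\min\{s^2,e^{K/200}\},$$
which is exponential in $K$. ∎

## D Proof of Lemmas

### D.1 Proof of Lemma 5.5

Let $f=\langle X,\theta\rangle$, $g=\langle X,\hat\theta\rangle$ and $\delta=\|\hat\theta-\theta\|_1$, so that $|f-g|\le\delta$. Let $H$ be the distribution function of $f$ given $\mu$. It is $C_{\rm m}$-Lipschitz. We have $U=H(f)$ and $H(f-2\delta)\le V\le H(f+2\delta)$, which proves the first claim.

Put $y=U^{K-1}$, $y'=V^{K-1}$ and $W=\max(U,V)^{K-2}$. By (1), $\Delta=K\,\mathbb E[f(y-y')]$. Since $A$ is greedy, $K\,\mathbb E[g(y'-y)]\ge0$. Adding these and applying Cauchy–Schwarz gives
$$\Delta\le K\,\mathbb E[(g-f)(y'-y)]\le K\sqrt{\mathbb E[(g-f)^2W]\ \mathbb E[(y-y')^2/W]}.\tag{6}$$

We next bound the last expectation by $\Delta$ itself. As $H$ is nondecreasing and Lipschitz, (1) gives $C_{\rm m}\Delta\ge K\,\mathbb E[U(y-y')]$. Since $\mathbb EU^K=\mathbb EV^K$,
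$$\mathbb E[U(y-y')]=\mathbb E\Big[U(y-y')-\tfrac{K-1}K(U^K-V^K)\Big]=\mathbb E\int_{y'}^{y}\big(y^{1/(K-1)}-z^{1/(K-1)}\big)\,dz .$$
Between $y$ and $y'$, the derivative of $z^{1/(K-1)}$ is at least $1/((K-1)W)$. The integral is therefore at least $(y-y')^2/(2(K-1)W)$. Hence $\mathbb E[(y-y')^2/W]\le2C_{\rm m}\Delta$. Substituting in (6) and squaring proves the lemma. ∎

### D.2 Proof of Lemma 5.6

We may assume $v^\top\Sigma v>0$. For random variables, let $\|\cdot\|_{(p)}$ be the $L^p$ norm under the probability measure with density proportional to $\langle X,v\rangle^2$. Then $m(v)=\|V\|_{(K-1)}$.

The variable $\psi=\langle X,v\rangle^2/\|v\|_1^2$ lies in $[0,1]$. Let $q$ be its mean. As $V$ is uniform, $\mathbb E[\psi V]\ge\int_0^qx\,dx=q^2/2$. Thus $m(v)\ge\|V\|_{(1)}\ge q/2$, which is the first claim.

The arm with the smallest $V$ satisfies (1) with $1-V$ in place of $V$. Up to sign, it is distributed as the greedy arm of $-\mathcal A_t$. Assumption 3.4 therefore gives $\|1-V\|_{(K-1)}\le\nu^{1/(K-1)}m(v)$. By the triangle inequality, $1\le(1+\nu^{1/(K-1)})m(v)$, which is the second claim.

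Finally, the left side of the third claim is at most $Kv^\top\Sigma v\,(m(v)+\eta)^{K-2}$. This is trivial for $K=2$, and follows from the triangle inequality and monotonicity of norms for $K\ge3$. If $m(v)\ge m$, then $(m(v)+\eta)^{K-2}\le e^{K\eta/m}m(v)^{K-1}/m$, and (2) applies. If $m(v)<m$, then $(m(v)+\eta)^{K-2}\le e^{K\eta/m}m^{K-2}$, and we use $v^\top\Sigma v\le\|v\|_1^2$. ∎

### D.3 Proof of Lemma 5.7

Number the rounds from $1$. For $w\in\Theta$ let $e_i=\langle A_i,w-\theta\rangle\in[-2,2]$, and set
$$L_t(w)=\exp\sum_{i<t}\big(e_i\varepsilon_i/2-e_i^2/4\big),\qquad Z_t(B)=\sum_{w\in B}\pi(w)L_t(w).$$
Then $p_t(B)=Z_t(B)/Z_t(\Theta)$. By sub-Gaussianity,
$$\mathbb E[L_{t+1}(w)/L_t(w)\mid\text{past},A_t]\le\exp(-e_t^2/8)\le1-e_t^2/11.\tag{7}$$
The same computation for the reciprocal gives
$$\mathbb E[1/L_t(\theta^\circ)]\le\exp(3/(8N))\le2.\tag{8}$$

By Jensen's inequality and (7),
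$$\mathbb E\log\frac{Z_{t+1}(\Theta)}{Z_t(\Theta)}\le-\frac1{11}\mathbb E\sum_wp_t(w)\langle A_t,w-\theta\rangle^2 .$$
We have $Z_1(\Theta)=\pi(\Theta)$. Keeping only the term of $\theta^\circ$ gives $\mathbb E\log Z_t(\Theta)\ge\log\pi(\theta^\circ)-1$ for $t\le N+1$. Summation proves the first claim.

For the second, note that
$$p_t(B)\le\sqrt{p_t(B)}\le\sqrt{Z_t(B)/(\pi(\theta^\circ)L_t(\theta^\circ))}.$$
Apply Cauchy–Schwarz, (8) and $\mathbb EZ_t(B)\le\pi(B)$. ∎

### D.4 Proof of Lemma 5.8

**The instances.** Index the coordinates from $0$, and let $B_1,\dots,B_M$ be disjoint subsets of $\{1,\dots,d-1\}$ of size $D$. An arm is $X=(x_0,z)$, with $x_0$ uniform on $[-1,1]$. There are three kinds of arms.

- If $|x_0|\le1/2$, the arm is a *probe*, and $z$ has i.i.d. uniform signs.
- If $1-2u\le|x_0|\le1-u$, the arm has a *tag* $b$, uniform on $\{1,\dots,M\}$, and $z=\operatorname{sign}(x_0)\mathbf 1_{B_b}$.
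- Otherwise $z=0$.

This law is symmetric. The probes alone give $\Sigma\succeq I/24$.

Put $k=s-1$ and $a=2u/k$. For each $b$ and each $S\subset B_b$ with $|S|=k$, the alternative $(b,S)$ has $\theta=(1/2,a\mathbf 1_S)$ and noise $\mathcal N(0,1/2)$.

Let $Q$ be the law of a $\mathcal N(0,1/2)$ variable plus $a$ times a sum of $k$ independent uniform signs. It is centered, with variance proxy $1/2+ka^2\le1$. The null instance has $\theta=(1/2,0)$. Its noise is drawn afresh from $Q$ on probes and from $\mathcal N(0,1/2)$ on other arms.

To check Assumption 3.2, split the arms into probes, positive arms with tag $b$, negative arms with tag $b$, and the rest. On each part the expected reward is $x_0/2$ plus an independent shift. Each part thus contributes at most $1$ to the density.

**Step 1: under the null, some tag is ignored.** Suppose $R(T)\le n/40$ on the null. With probability at least $1-Te^{-Ku/4}\ge7/8$, every round contains an arm with $x_0\ge1-u/2$. Then each pull of a probe costs at least $1/5$, and each pull of a tagged arm costs at least $u/4$.

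By Markov's inequality, the total cost is at most $n/5$ with probability at least $7/8$. On the intersection of these two events, the policy pulls at most $n$ probes and at most $n/u\le M/8$ tagged arms. Averaging over tags, there is a $b$ such that, with probability at least $5/8$, the policy pulls at most $n$ probes and no arm with tag $b$. Fix this $b$.

Let $N_b$ count the rounds whose first arm has tag $b$ and $x_0>0$. It is binomial with mean $Tu/(2M)$, which is at least $32$ because $M\le9n/u$. By Chebyshev's inequality, $N_b\ge Tu/(4M)$ with probability at least $7/8$.

Stop the game, before the reward is revealed, if the policy selects an arm with tag $b$ or an $(n+1)$-th probe. Include the policy's random seed in the transcript. Let $P_0$ and $P_S$ be the laws of the stopped transcript under the null and under $(b,S)$. The event
$$E=\{\text{the game is not stopped, and }N_b\ge Tu/(4M)\}$$
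has $P_0(E)\ge1/2$.

**Step 2: the posterior does not locate $S$.** Let $S$ be uniform among the $k$-subsets of $B_b$, and let $\bar P$ be the average of the laws $P_S$. Fix a round $t$. Let $h_j$ be the posterior probability that $j\in S$, given the transcript before that round, so that $\sum_jh_j=k$. Let $S'$ be an independent draw from this posterior.

Write $S=S_0\cup\{j\}$, where $S_0$ is a uniform $(k-1)$-subset and $j$ is uniform on $B_b\setminus S_0$. Then
$$\mathbb P(S\cap S'\ne\emptyset)\le\mathbb E|S\cap S'|=k\,\mathbb Eh_j.$$
Define $P_{S_0}$ in the same way as $P_S$. Removing $j$ shifts the mean of each probe by $\pm a$, however the probe was chosen. It changes no other observed reward. At most $n$ probes are observed, so
$$\mathbb E_{S_0}\big[(dP_{S_0\cup\{j\}}/dP_{S_0})^2\big]\le e^{2na^2}\le D^{1/2}.$$
By Cauchy–Schwarz and $h_j^2\le h_j$, we get $\mathbb E_{S_0\cup\{j\}}h_j\le D^{1/4}(\mathbb E_{S_0}h_j)^{1/2}$. Average over $j$, using Jensen's inequality and $\sum_jh_j=k$:
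$$\mathbb P(S\cap S'\ne\emptyset)\le kD^{1/4}\sqrt{2k/D}=:\gamma .$$

**Step 3: the rewards of probes look like null rewards.** Let $\varphi$ be the density of $\mathcal N(0,1/2)$, and put $\varphi_{z,S}(y)=\varphi(y-a\langle z,\mathbf 1_S\rangle)$. For uniform signs $z$, the average $\mathbb E_z\varphi_{z,S}$ is the density $q$ of $Q$, for every $S$.

Under $\bar P$, given the past, the reward of a probe minus $x_0/2$ has density $\psi_z=\mathbb E[\varphi_{z,S}\mid\text{past}]$. We have
$$\mathbb E_z\,\chi^2(\psi_z\|q)=\mathbb E\Big[\int\frac{\operatorname{Cov}_z(\varphi_{z,S}(y),\varphi_{z,S'}(y))}{q(y)}\,dy\ \Big|\ \text{past}\Big].$$
The covariance is zero if $S\cap S'=\emptyset$. Otherwise, by Cauchy–Schwarz, the integral is at most $\mathbb E_z\chi^2(\varphi_{z,S}\|q)$. Now $q$ is a mixture of Gaussians of variance $1/2$ with means in $[-2u,2u]$. By convexity of $\chi^2$ in its second argument, the last quantity is at most $e^{32u^2}-1\le1$.

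It follows that the expected total variation distance between $\psi_z$ and $q$ is at most $\sqrt\gamma/2$, for each probe presented in round $t$. The two transcript laws have the same conditional distributions at all steps other than probe rewards. Couple them round by round, and bound the distance for the selected probe by the sum over all presented probes. This gives
$$\mathrm{TV}(\bar P,P_0)\le KT\sqrt\gamma/2\le0.6\,KTkD^{-1/8}\le1/8 .$$

**Step 4: regret under an alternative.** By Steps 1 and 3, some $S$ has $P_S(E)\ge3/8$. Under $(b,S)$, an arm with tag $b$ and $x_0>0$ has expected reward at least $1/2+u$. Every arm without tag $b$ has expected reward at most $1/2$. On $E$, the regret is therefore at least $uN_b$. Hence
$$R(T)\ge\frac38\cdot\frac{Tu^2}{4M}\ge\frac{Tu^3}{100n}.$$
∎
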